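# One More Variable: Investigations into Lemmas and Proof Length in Condensed Detachment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Provers that search for condensed detachment proofs are often told to discard lemmas with too many distinct variables. We show that one variable can make an exponential difference. For each complete axiom system of classical implication, including Łukasiewicz's single axiom, and each sufficiently large limit $v$, we give explicit two-variable tautologies of size $N$ that need at least $N^{1/3-o(1)}$ steps under the limit $v$, but only $O(\log N)$ steps under the limit $v+1$. Repeated subproofs are counted once. The same holds for proofs by substitution and detachment. Few variables also bring an advantage. A randomized algorithm computes the most general theorem of a proof, in compressed form, in time polynomial in the input size, the variable limit, and the *logarithm* of the lemma size.

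## 1 Introduction

Lemmas shorten proofs because they are proved once and used in many instances. They also fill the search space, so provers restrict them. A common restriction limits the number of distinct variables in a derived formula, as with the parameter `max_distinct_vars` of Otter [16]. This number has also been proposed, next to length, as a criterion for the simplicity of proofs [19].

Wernhard and Bibel [22, 23] ask how the structure of a proof is related to the formulas in it. Their feature table for Meredith's variant [17] of Łukasiewicz's completeness proof [13] records both the compacted size of each subproof and the number of variables of its lemma. The axiom has four variables and the goals have at most three, but the proof passes through a lemma with eight. Can a constant allowance above the goal always preserve short proofs? If not, how quickly can proofs shrink as the allowance grows? And what is gained by keeping it small?

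We show that no constant allowance suffices, even for goals with two variables. Beyond a threshold that depends on the axioms, *every* increase of the limit by one shortens some proofs exponentially. The lower bounds are unconditional, and they survive the addition of any finite stock of tautologies as further axioms. They compare two proof lengths, and both lengths are at most linear in the size of the goal.

For the last question we show that lemmas with few variables always have short descriptions. If the lemmas have at most exponential size, a randomized algorithm finds these descriptions in polynomial time. Unification with ordinary structure sharing can take exponential time on such proofs.

Section 2 relates the questions to earlier work, and Sect. 3 fixes the formal setting. The hierarchy is presented in Sect. 4 and the algorithm in Sect. 5. Section 6 concludes. All proofs are in Appendix A.

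## 2 Relating Variable Limits with Proof Length

Two uses of a lemma differ only in the values given to its variables. The variables thus act as the parameters of a shared subproof. For example, two instances of a lemma $p\to F(p)$ combine to $p\to F(F(p))$, and $i$ rounds of this yield $2^i$ nested copies of $F$. Such doubling underlies the exponential speed-up of the substitution rule over plain Frege systems [10]. It needs only a constant number of variables.

Urquhart proved an $\Omega(N/\log N)$ lower bound on the number of lines in proofs with substitution [20]. He later gave tautologies of size $O(N)$ that need $\Omega(N)$ lines if one variable is substituted at a time, and $O(\log^2 N)$ lines with simultaneous substitution [21]. See also Buss [4]. A linear bound of this kind requires goals with unboundedly many variables. Indeed, a tautology in a fixed number of variables has only $O(N/\log N)$ distinct subformulas, and a proof with proportionally many lines. In our examples the goal has two variables, and only the lemmas need more.

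The closest idea comes from tree grammars, which have recently been used to compress proof terms [24]. Lohrey, Maneth and Schmidt-Schauß [12] show that one parameter per nonterminal suffices, at polynomial cost, if parameters are never copied. If they may be copied, reducing their number can cost an exponential factor. Our formulas exploit copying as well. Proofs, however, also take formulas apart, and with explicit substitution they can introduce an arbitrary formula in one step. Our lower bounds allow both.

Under the formulas-as-types reading, the most general theorem of a proof with shared subproofs is a principal type in the presence of polymorphic `let`. Typability in ML is complete for exponential time [9, 14]. McAllester [15] obtains nearly linear time for types of bounded order and arity. Gascón, Godoy and Schmidt-Schauß [5] unify grammar-compressed terms in polynomial time when parameters are not copied. We follow their plan of repeatedly locating a first disagreement, but we must allow copying, and the result of each unification becomes an input of later ones.

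## 3 Proofs, Lemmas and a Formal Basis

**Notation.** Formulas are terms built from variables and $\to$. The *size* $|F|$ is the number of occurrences of $\to$ in $F$. A term is *compound* if it is not a variable. Positions are words over $\{1,2\}$, and a position of $F$ is *inner* if the subterm there is compound. Substitutions are written on the right. Logarithms are binary.

### 3.1 Proof Structures and Their Lemmas

We use the D-terms of [22]. An *axiom system* $\alpha$ is a finite set of formulas.

**Definition 1.** A *D-term* is an axiom or has the form $\mathsf D(d_1,d_2)$ with D-terms $d_1,d_2$. Its *compacted size* is the number of its distinct subterms of the second kind.

The *most general theorem* $\mathit{Mgt}$ of an axiom is the axiom itself. If $\mathit{Mgt}(d_1)=A\to B$ and $\mathit{Mgt}(d_2)=A'$, with variables renamed apart, then $\mathit{Mgt}(\mathsf D(d_1,d_2))=B\theta$ for a most general unifier $\theta$ of $A$ and $A'$. It is undefined if there is no unifier or a premise is undefined. If both premises are defined and the first is a variable, the result is a variable.

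**Definition 2.** The *lemmas* of a D-term $d$ are the most general theorems of its subterms, including $d$ and the axioms used. We say that $d$ is *under the limit $v$* if each lemma has at most $v$ distinct variables. It *proves* $F$ if $F$ is an instance of $\mathit{Mgt}(d)$.

An axiom system is *sound* if its members are classical tautologies. It is *complete* if it is sound and every implicational tautology has a proof. This agrees with completeness under substitution and detachment [7, 8]. Łukasiewicz's axiom $((p\to q)\to r)\to((r\to p)\to(s\to p))$ alone forms a complete system [13].

We need two standard facts.

**Proposition 3.** *In the situation of Definition 1, each compound subterm of $B\theta$ has the form $T\theta$ for a compound subterm $T$ of $A\to B$ or of $A'$.*

**Proposition 4.** *If $\alpha$ is complete, then each tautology is, up to renaming, the most general theorem of a D-term.*

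Proposition 4 matters here because a more general lemma may have more variables than the intended one.

### 3.2 Explicit Substitutions

**Definition 5.** A *derivation* is a sequence of formulas, called lines. Each line is an axiom, a substitution instance of an earlier line, or a formula $B$ for which $A\to B$ and $A$ are earlier lines. Lines of the last two kinds are *steps*. The derivation is *under the limit $v$* if each line has at most $v$ distinct variables.

This is Łukasiewicz's method of substitution and detachment. Its lines need not be most general.

## 4 Reducing the Proof Size by Admitting One More Variable

### 4.1 A Family of Two-Variable Tautologies

Fix variables $x$ and $z$, and abbreviate

$$A\wedge B \;=\; (A\to(B\to z))\to z,\qquad R(A,B)\;=\;x\to(A\to((B\to z)\to z)).$$

If $x$ is true and $z$ is false, then $\wedge$ is conjunction and $R$ is implication. Otherwise $R(A,B)$ is true.

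For a formula $P$ and a binary word $w$ define $P^w$ by

$$P^{\epsilon}=P,\qquad P^{w0}=P^w\wedge x,\qquad P^{w1}=x\wedge P^w .$$

Tuples are balanced conjunctions. Put $J_1=\{\epsilon\}$ and $J_k=0J_{\lceil k/2\rceil}\cup 1J_{\lfloor k/2\rfloor}$ for $k>1$. Then $\langle P_j\rangle_{j\in J_k}$ denotes the tree of conjunctions that has $P_j$ at address $j$, where $0$ selects the left conjunct and $1$ the right one.

**Definition 6.** Let $K\ge2$ and $m\ge1$. For $j\in J_K$ the *seed* $S_j$ is $(x\wedge x)^j\wedge(x\wedge x)^j$. For binary words $w$ put

$$G_w=\langle S_j^w\rangle_{j\in J_K}\ \text{ if } |w|=3m,\qquad G_w=G_{w0}\wedge G_{w1}\ \text{ if } |w|<3m .$$

The formulas $G_w$ with $|w|=3m$ are the *cells*, and the components $S^w_j$ are the *strands* of the cell $G_w$. Finally, $\Phi_{K,m}=R(x,G_\epsilon)$.

Thus each cell writes its own address on top of $K$ different seeds. Since $G_\epsilon$ is a conjunction of copies of $x$, the formula $\Phi_{K,m}$ is a tautology. Its size is $N=\Theta(8^mK(m+\log K))$.

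### 4.2 The Hierarchy

**Theorem 7.** *Let $K\ge2$ and $m\ge1$.*

*(i) If $\alpha$ is complete, there are constants $c_\alpha$ and $v_\alpha$, independent of $K$ and $m$, such that $\Phi_{K,m}$ has a proof of compacted size at most $18m+24\lceil\log K\rceil+c_\alpha$ under the limit $\max(K+3,v_\alpha)$. It also has a proof of compacted size $O(N)$ under the limit $v_\alpha$.*

*(ii) Let $\alpha$ be sound, with axioms of size at most $a$. If a D-term of compacted size $c$ proves $\Phi_{K,m}$ under a limit $v\le K+2$, then*

$$c+1\;\ge\;\frac{2^m-a}{14\,m\,v}.$$

The bound in (ii) does not depend on the number of axioms. For fixed $K$ it remains exponential in $m$ even if every tautology of size at most $2^{m-1}$ is supplied as an axiom.

For derivations the threshold is one lower.

**Theorem 8.** *(i) If $\alpha$ is complete, there is a constant $v_\alpha$ such that $\Phi_{K,m}$ has a derivation with $O(m+\log K)$ steps under the limit $\max(K+2,v_\alpha)$, and one with $O(N)$ steps under the limit $v_\alpha$.*

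*(ii) If $\alpha$ is sound, with axioms of size at most $a$, then the inequality of Theorem 7(ii) holds for each derivation of $\Phi_{K,m}$ with $c$ steps under a limit $v\le K+1$.*

Taking $K=v-2$ in Theorem 7 and $K=v-1$ in Theorem 8 gives the hierarchy.

**Corollary 9.** *Let $\alpha$ be complete and let $v$ be fixed and sufficiently large. There are two-variable tautologies of unbounded size $N$ that are provable under the limit $v$, but only with compacted size $\Omega(N^{1/3}/\log^{4/3}N)$, and that have proofs of compacted size $O(\log N)$ under the limit $v+1$. The same holds for derivations and their numbers of steps.*

We may also let $K$ grow with $m$.

**Corollary 10.** *Let $\alpha$ be complete and $K=2^{\lceil m/2\rceil}$. Then $\Phi_{K,m}$ has a proof of compacted size $O(\log N)$ and a derivation with $O(\log N)$ steps. However:*

*(i) In each proof, the compacted size or the number of variables of some lemma is at least $N^{1/7-o(1)}$.*

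*(ii) At least $N^{1/7-o(1)}$ lines are needed in the system that has all instances of the axioms, detachment, and substitution for one variable at a time.*

### 4.3 Where the Variables Are Needed

Call a term *definite* if exactly one cell is an instance of it, and *indefinite* if several cells are. For a formula $F$ and a substitution $\rho$, let $\nu(F,\rho)$ be the number of cells of the form $T\rho$ with $T$ an indefinite compound subterm of $F$. Informally, $\nu$ counts the cells that one use of $F$ supplies in a form that could be reused at other addresses.

**Lemma 11.** *If $F$ has at most $v$ variables and $\nu(F,\rho)>v$, then $F$ has $K+2$ variables whose values under $\rho$ are proper subterms of a cell.*

A formula that supplies many reusable cells therefore spends one variable on each strand and two on $x$ and $z$. With $K+1$ variables no such formula exists. With $K+2$ variables it exists, but as a major premise it has no variable left through which cells of the minor premise could reach the conclusion. This prevents doubling.

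**Lemma 12.** *Let $d$ be a D-term of compacted size $c$ under a limit $v\le K+2$, with axioms of size at most $a$. Then $\nu(L,\rho)\le a+vc$ for each lemma $L$ of $d$ and each $\rho$.*

The remaining possibility is to use definite terms. Appendix A.2 shows that a short proof has too few substitutions to supply these for all addresses.

## 5 Computing Lemmas with Few Variables

Already for fixed $K$, the short proof of Theorem 7 has $O(m)$ steps and a lemma with at least $8^m$ distinct subterms. Sharing subterms therefore does not keep lemmas small. We share substitutions instead.

**Definition 13.** Fix an axiom system and a finite set $X$ of variables that includes those of the axioms. An *expression* is a string $T\tau_{i_1}\cdots\tau_{i_r}$, where $T$ is a variable in $X$ or a subterm of an axiom, and $i_1<\dots<i_r$. A *history* of length $M$ specifies substitutions $\tau_1,\dots,\tau_M$ by giving, for each $i$ and each $y\in X$, an expression for $y\tau_i$ with indices below $i$. The *value* of an expression is obtained by carrying out its substitutions.

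Since indices increase, an expression contains at most $M$ substitutions. A history can be read as a straight-line tree grammar that may copy its parameters.

**Proposition 14.** *If a D-term of compacted size $c$ is under the limit $v$, then its most general theorem is the value of an expression over a history of length at most $c(2v+2)$, with $|X|=2v$.*

Here $X$ needs to cover only the axioms that are used, after renaming. Proposition 14 puts no bound on the size of the lemmas. Finding the history takes more work, and there the size enters logarithmically.

**Theorem 15.** *There is a randomized algorithm with the following behavior. Its input consists of an implicational axiom system, a D-term given as a directed acyclic graph, and bounds $v$ and $s$. If all lemmas are defined and have at most $v$ variables and size at most $s$, it returns a history and an expression for the most general theorem. Otherwise it reports failure. Given in addition a formula $F$, it decides in the first case whether the D-term proves $F$. It errs with probability at most $1/3$, and its running time is polynomial in the input length, $v$ and $\log s$.*

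A formula of height $h$ has size below $2^h$. Hence the theorem applies whenever both the number of variables and the height of the lemmas are polynomially bounded. Fast checking in turn restricts what such proofs can achieve.

**Corollary 16.** *Let $\alpha$ be sound. Unless the polynomial hierarchy collapses, there is no polynomial $q$ such that each tautology $F$ has a proof of compacted size at most $q(|F|)$ whose lemmas have at most $q(|F|)$ variables and size at most $2^{q(|F|)}$.*

## 6 Conclusion

Two features recorded in [22], the compacted size of a proof and the number of variables in its lemmas, are linked by a trade-off that is exponential at each sufficiently large value of the second. Proof length and number of variables are thus conflicting criteria of simplicity, and no finite library of precomputed lemmas removes the conflict. In return, few variables permit proof checking in time polylogarithmic in the size of the lemmas.

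Several questions remain. We have not determined the threshold $v_\alpha$ for Łukasiewicz's axiom or the best exponent in Corollary 9. Theorem 15 is randomized, and it does not give polynomial time for lemmas of doubly exponential size. Removing that restriction is related to testing equality for tree grammars that copy their parameters; see [11] for this problem.

## A Proofs of the Claims

### A.1 Supplementary Material for Section 3

**Proof of Proposition 3.** Robinson's algorithm [18] composes $\theta$ from bindings $p\mapsto U$, where $U$ is a subterm of the current instances of the premises and does not contain $p$. Each compound subterm present after such a binding is the image of a compound subterm present before it. For subterms of the inserted copies of $U$ this holds because the binding leaves $U$ unchanged. Now use induction on the number of bindings. ∎

**Proof of Proposition 4.** Neither $p\to(q\to p)$ nor $(p\to(q\to r))\to((p\to q)\to(p\to r))$ is a proper instance of a tautology. For the first this is immediate. In the second, the compound subterms are distinct and no variable occurs more than three times. Hence each proper generalization has an instance that arises from the formula by replacing one variable occurrence with a new variable. Truth tables refute all seven of these.

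By completeness, both formulas are therefore most general theorems. Hindley's converse principal type theorem [6] states that each intuitionistic implicational theorem is the most general theorem of a D-term over these two. This applies to $F\to F$. Detaching it with a proof of the tautology $F$ yields exactly $F$. ∎

### A.2 Supplementary Material for Section 4

#### The Upper Bounds

**Proof of Theorems 7(i) and 8(i).** The formulas

$$R(p,p),\quad R(p,p^0),\quad R(p,p^1),\quad R(p,p\wedge p),\quad R(x,x),\quad R(x,x\wedge x)$$

are tautologies, and so are the following three:

$$\begin{aligned}
\mathit{Comp}:&\quad R(p,q)\to(R(q,r)\to R(p,r)),\\
\mathit{Pair}:&\quad R(p,q)\to(R(p,r)\to R(p,q\wedge r)),\\
\mathit{Par}:&\quad R(p,q)\to(R(p',q')\to R(p\wedge p',q\wedge q')).
\end{aligned}$$

By Proposition 4, fix D-terms that have exactly these nine formulas as most general theorems. Choose $v_\alpha$ so that they are under the limit $v_\alpha$.

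Write $\mathit{Comp}(L,L')$ for the result of detaching $\mathit{Comp}$ first with $L$ and then with $L'$, and likewise for the other two. Each such *application* takes two steps and identifies the variables $x,z$ of $L$ with those of $L'$. In every formula $R(A,B)$ used as an argument below, the variables of $B$ are among $x$, $z$ and those of $A$. Hence:

- $\mathit{Comp}(R(A,A'\sigma),R(A',B'))=R(A,B'\sigma)$, if $\sigma$ fixes $x$ and $z$.
- $\mathit{Pair}(R(A,B),R(A,B'))=R(A,B\wedge B')$.
- $\mathit{Par}(R(A,B),R(A',B'))=R(A\wedge A',B\wedge B')$, where the arguments are renamed to share only $x$ and $z$.

For $w\in\{\epsilon,0,1\}$ and distinct variables $p_j$ let

$$E^w_k=R(\langle p_j\rangle_{j\in J_k},\langle p_j^w\rangle_{j\in J_k}),\qquad Z_k=R(p,\langle p^j\wedge p^j\rangle_{j\in J_k}).$$

For $k=1$ these are among the fixed formulas. For $k>1$ we have

$$\begin{aligned}
E^w_k&=\mathit{Par}(E^w_{\lceil k/2\rceil},E^w_{\lfloor k/2\rfloor}),\\
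Z_k&=\mathit{Pair}(\mathit{Comp}(E^0_1,Z_{\lceil k/2\rceil}),\mathit{Comp}(E^1_1,Z_{\lfloor k/2\rfloor})).
\end{aligned}$$

Starting from $K$, this recursion meets at most $2\lceil\log K\rceil$ values $k>1$, each at the cost of six applications. Next let

$$T_0=E^\epsilon_K,\qquad T_{i+1}=\mathit{Pair}(\mathit{Comp}(E^0_K,T_i),\mathit{Comp}(E^1_K,T_i)).$$

By induction, $T_i=R(\langle p_j\rangle,H_i)$, where $H_i$ is the complete conjunction tree of depth $i$ with $\langle p_j^w\rangle$ at address $w$. Thus

$$\Phi_{K,m}=\mathit{Comp}(\mathit{Comp}(R(x,x\wedge x),Z_K),T_{3m}).$$

In total there are at most $9m+12\lceil\log K\rceil+2$ applications, which gives the stated compacted size.

The result of each application has at most $K+2$ variables. The intermediate lemma of $\mathit{Comp}$ or $\mathit{Pair}$ has one variable more than the first argument. That of $\mathit{Par}$ has at most $\lceil K/2\rceil+4\le K+3$ variables. This proves the first claim of Theorem 7(i). For the second, start from $R(x,x)$ and build $R(x,G_\epsilon)$ with $\mathit{Pair}$, one conjunction at a time. No new lemma has more than three variables.

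In a derivation, an application consists of three substitution steps and two detachments. All five lines use only variables of the result. Fixing derivations of the nine formulas gives Theorem 8(i). ∎

#### The Structure of Cells

A *conjunction tree* is $x$, or $A\wedge B$ for conjunction trees $A$ and $B$. Its compound subterms have one of the forms

$$A\wedge B,\qquad A\to(B\to z),\qquad B\to z .$$

These forms exclude each other, because a conjunction tree is $x$ or has consequent $z$. In particular, a subterm of the second form occurs only as the antecedent of $A\wedge B$.

The word $w$ can be read from $S_j^w$ by removing conjuncts $x$ until a conjunction of two compound formulas is reached. That conjunction is $S_j$. It is the only one of its kind in the strand, and it determines $j$. It follows that, for $|w|=|w'|=3m$,

$$\text{the antecedent of } S^w_j \text{ occurs in } G_{w'} \text{ only if } w=w'. \tag{1}$$

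All cells have the same size, so a proper subterm of a cell contains no cell.

**Proof of Lemma 11.** Call a variable $p$ of $F$ *private to* $w$ if $p\rho$ is a subterm of the cell $G_w$ and contains the antecedent of one of its strands. By (1), a variable is private to at most one $w$. Since $\nu(F,\rho)>v$, there is an indefinite compound subterm $T$ of $F$ with $T\rho=G_w$ such that no variable is private to $w$.

It follows that all positions from the root of $G_w$ down to the antecedent of each strand, inclusive, are inner positions of $T$. Consider the top conjunction of a strand. Its consequent is occupied in $T$ by a variable with value $z$. Its conjunct $x$ lies at or below a variable of $T$ with value $x$ or $x\to z$. These are two variables, and their values contain no seed.

Now fix $j$, and consider the path from the root of $G_w$ to the root of the seed in strand $j$. Suppose all positions on this path, including its end, are inner positions of $T$. Let the cell $G_{w'}$ be any instance of $T$. Descend through the $3m$ conjunctions of strand $j$. At each of them, the conjunct that is compound in $G_w$ is compound in $T$, and hence in $G_{w'}$. So $w'=w$, contrary to the choice of $T$ as indefinite.

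The path therefore meets a variable of $T$ within strand $j$. Its value contains $S_j$ and no other seed. As $j$ varies we obtain $K$ further distinct variables. ∎

**Proof of Lemma 12.** Let $\nu(L)=\max_\rho\nu(L,\rho)$. For an axiom, $\nu(L)\le a$. Consider a step with premises $L_1=A\to B$ and $L_2$, unifier $\theta$, and conclusion $L=B\theta$. We claim that

$$\nu(L)\le\max\{\nu(L_1),\;v+\nu(L_2)\}. \tag{2}$$

Fix $\rho$, and note that each generalization of an indefinite term is indefinite.

If $\nu(L_1,\theta\rho)\le v$, then Proposition 3 gives $\nu(L,\rho)\le v+\nu(L_2,\theta\rho)$.

Otherwise Lemma 11 applies to $L_1$. Since $L_1$ has at most $K+2$ variables, none of them has a value under $\theta\rho$ that contains a cell. A compound subterm $T$ of $B\theta$ for which $T\rho$ is a cell therefore does not lie within any $p\theta$ with $p$ a variable of $B$. So it is the image of a compound subterm of $B$. Hence $\nu(L,\rho)\le\nu(L_1,\theta\rho)$.

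This proves (2). The lemma follows because the height of $d$ is at most $c$. ∎

#### The Lower Bounds

Both lower bounds rest on the following counting argument.

**Lemma 17.** *Let $a,n,v\ge1$. Let $\Sigma$ be a set of at most $2n$ substitutions, each given on at most $v$ variables. Suppose that for each $u\in\{0,1\}^m$ there is a representation*

$$G_u=F_0\,\sigma_1\cdots\sigma_t\qquad\text{with } |F_0|\le a,\quad t\le n,\quad \sigma_1,\dots,\sigma_t\in\Sigma .$$

*Write $F_i=F_0\sigma_1\cdots\sigma_i$ and $\rho_i=\sigma_{i+1}\cdots\sigma_t$. Suppose further that, for $1\le i\le t$, the substitution $\sigma_i$ is given on all variables of $F_{i-1}$ and $\nu(F_i,\rho_i)\le a+vn$. Then $2^m\le a+14mvn$.*

*Proof.* Each $G_u$ has $4^m$ cells. Say that one of them is *opened at step $i$* if its position is an inner position of $F_i$ but not of $F_{i-1}$. All but at most $a$ of the cells are opened at some step. The subterm of $F_i$ at the position of a cell opened at step $i$ is its *pattern*.

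*Case 1: for some $u$, all patterns are indefinite.* Then each step opens at most $a+vn$ cells. Hence

$$4^m\le a+n(a+vn)\le(a+vn)^2,$$

and the claim follows.

*Case 2: each $u$ has a definite pattern.* Choose one for each $u$, and let $i$ be its step. The position of its cell lies at or below an occurrence of a variable $p$ in $F_{i-1}$. So the pattern is a subterm of $p\sigma_i$.

At this occurrence of $p$, the formula $G_u$ has some $G_w$ with $m\le|w|\le3m$, or, for $|w|<3m$, one of the parts $G_{w0}\to(G_{w1}\to z)$ and $G_{w1}\to z$. The length $|w|$ together with the applicable alternative is the *kind* of the occurrence. There are $6m+1\le7m$ kinds. The positions of the cells relative to the occurrence depend only on its kind.

Assign to $u$ the triple consisting of $\sigma_i$, $p$ and the kind. Suppose $u'$ receives the same triple. Then the instance of $p\sigma_i$ in $G_{u'}$ has a cell at the position of the pattern chosen for $u$. This pattern is definite, so the two cells coincide. Their common address extends both $u$ and $u'$, and thus $u=u'$. Counting triples gives $2^m\le 2n\cdot v\cdot7m$. ∎

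To obtain such representations we use the familiar argument that a subformula which a proof never inspects can be replaced by a variable; see [3].

Fix $u\in\{0,1\}^m$, and let $h(F)$ result from $F$ by replacing all occurrences of $G_u$ with a new variable $y$. Then $h(G_\epsilon)$ is a conjunction of copies of $x$ and at least one $y$. So $h(\Phi_{K,m})$ is false when $x$ is true and $y,z$ are false. Moreover,

$$\text{if } T\rho\ne G_u \text{ for all compound subterms } T \text{ of } F, \text{ then } h(F\rho) \text{ is an instance of } F. \tag{3}$$

**Proof of Theorem 7(ii).** Let $\mathit{Mgt}(d)\rho=\Phi_{K,m}$. Let $\Sigma$ consist of $\rho$ and, for each of the $c$ steps, the two restrictions of its unifier to the variables of a premise, with renamings included.

By soundness, $\mathit{Mgt}(d)$ is a tautology. By (3), each $G_u$ therefore equals $T\rho$ for a compound subterm $T$ of $\mathit{Mgt}(d)$. Apply Proposition 3 repeatedly to trace $T$ back along a branch of $d$ to a subterm $F_0$ of an axiom. This gives a representation with $t\le c+1$ in which each $F_i$ with $i<t$ is a subterm of a lemma.

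For $i<t$, Lemma 12 gives $\nu(F_i,\rho_i)\le a+vc$. The formula $F_t=G_u$ has two variables, so Lemma 11 gives $\nu(F_t,\rho_t)\le2$. Now apply Lemma 17 with $n=c+1$. ∎

**Proof of Theorem 8(ii).** Associate one substitution with each step. A substitution step has its own, restricted to the variables of its premise. For a detachment from $A\to B$ and $A$, take the substitution that fixes the variables of $B$ and maps the other variables of $A$ to some variable of $B$. In both cases the values contain only variables of the conclusion.

A *branch* from a line $L$ is a sequence of lines from $L$ to the last line, each a premise of the next. Its substitution is the composition of those associated with its steps.

Fix $u$. Suppose that $T\rho\ne G_u$ whenever $T$ is a compound subterm of an axiom and $\rho$ is the substitution of a branch from this axiom. We show by induction on the lines that $h(L\rho)$ is a tautology for each line $L$ and each branch from $L$ with substitution $\rho$.

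For axioms this follows from (3). For substitution steps it is the induction hypothesis. For a detachment with associated substitution $\sigma$, both $h((A\to B)\sigma\rho)$ and $h(A\sigma\rho)$ are tautologies by the induction hypothesis. The formula $(A\to B)\sigma\rho$ is itself a tautology. It therefore differs from $G_u$, which is false when $x$ and $z$ are false. Hence

$$h((A\to B)\sigma\rho)=h(A\sigma\rho)\to h(B\rho),$$

and $h(B\rho)$ is a tautology.

For the last line and the trivial branch, this makes $h(\Phi_{K,m})$ a tautology, which it is not. So each $G_u$ has a representation along a branch from an axiom. The variables of each $F_i$ belong to a single line, so there are at most $v\le K+1$ of them. Lemma 11 gives $\nu(F_i,\rho_i)\le v$. Again Lemma 17 applies with $n=c+1$. ∎

**Proof of Corollaries 9 and 10.** For fixed $K$ we have $N=\Theta(m8^m)$, so $2^m/m=\Theta(N^{1/3}/\log^{4/3}N)$. This gives Corollary 9.

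For $K=2^{\lceil m/2\rceil}$ we have $N=\Theta(m2^{7m/2})$. The upper bounds are those of Theorems 7(i) and 8(i). A proof of compacted size $c$ under the limit $v$ satisfies $v>K+2$ or $(c+1)v\ge(2^m-a)/(14m)$. In both cases $\max(c,v)=\Omega(2^{m/2}/\sqrt m)$, which gives Corollary 10(i).

For Corollary 10(ii), take a proof with $\ell$ lines. Identify with one new variable all variables other than $x$, $z$ and those for which some step substitutes. Each step remains valid, and at most $\ell+3$ variables remain. Each axiom instance can be obtained from its axiom in one step. We thus have a derivation with at most $\ell$ steps under the limit $\max(\ell+3,a+1)$. Theorem 8(ii) gives $\ell=\Omega(2^{m/2}/\sqrt m)$ as before. ∎

### A.3 Supplementary Material for Section 5

**Proof of Proposition 14.** Each subterm of the value of an expression is the value of an expression with no larger indices. This is clear if there are no substitutions. A subterm of the value of $e\tau_i$ is either $T\tau_i$ for a subterm $T$ of the value of $e$, or a subterm of some $y\tau_i$. The claim follows by induction on $i$.

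Let $X=\{y_1,\dots,y_{2v}\}$, and keep each lemma in the variables $y_1,\dots,y_v$. A step with premises $A\to B$ and $A'$ is carried out as follows.

1. Add to the history a renaming that moves $A'$ to $y_{v+1},\dots,y_{2v}$, and append it to the expression for $A'$. Take expressions for $A$ and $B$.
2. While the current instances of $A$ and $A'$ differ, find a position where one has a variable $y$ and the other a different term $U$. If $y$ occurs in $U$, there is no unifier. Otherwise add $y\mapsto U$ to the history, using an expression for $U$, and append it to all three expressions.
3. Add a renaming that moves the instance of $B$ to $y_1,\dots,y_v$.

Each round of item 2 eliminates a variable, so the step adds at most $2v+2$ substitutions. A step whose major premise is a variable adds none. ∎

To implement item 2 we compare sets of positions by fingerprints. The following is a special case of a result of Arvind, Joglekar, Mukhopadhyay and Raja [1]. We include their argument.

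**Lemma 18.** *Let $P\ne Q$ be sets of at most $S$ words over $\{1,2\}$, each of length at most $S$, and let $k=\lceil\log 2S\rceil$. For $b\in\{1,2\}$, let $\mathbf A_b$ be the matrix with diagonal $\xi_0,\dots,\xi_k$, superdiagonal $\eta_{1,b},\dots,\eta_{k,b}$, and zeros elsewhere. For a word $\pi$, let $\mathbf A_\pi$ be the corresponding product. If the $\xi_i$ and $\eta_{i,b}$ are independent and uniform in a finite field $\mathbb F$, then $\sum_{\pi\in P}\mathbf A_\pi=\sum_{\pi\in Q}\mathbf A_\pi$ with probability at most $S/|\mathbb F|$.*

*Proof.* Consider the words of some one length that occurs in the symmetric difference of $P$ and $Q$. While several remain, choose a place where they differ and keep those with the less frequent letter there. This singles out one word by its length and its letters at $j\le k$ places.

The entry $(0,j)$ of $\mathbf A_\pi$ has one monomial for each choice of $j$ places in $\pi$. This monomial encodes exactly the length of $\pi$, the places, and the letters there. So the entry $(0,j)$ of the difference of the two sums has a monomial with coefficient $\pm1$. Its degree is at most $S$, and the Schwartz–Zippel lemma applies. ∎

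**Proof of Theorem 15.** We process the D-term bottom-up by the procedure of Proposition 14, and check the two bounds for each new lemma. The history has length $M\le c(2v+2)$. The proof has four parts.

*Part I. Intermediate Sizes.* Consider a step whose premises meet the bounds, and let $\theta$ be the composition of the bindings made so far. By the proof of Proposition 3, each bound variable $y$ satisfies $y\theta=T_y\theta$. Here $T_y$ is a compound subterm of a premise, or a variable that was unbound when $y$ was bound.

Draw edges from $y$ to the variables of $T_y$. A cycle through a compound $T_y$ would make $y\theta$ a proper subterm of itself, and a cycle of variables alone would contradict the order of the bindings. So the graph is acyclic. It has at most $2v$ vertices, and each $T_y$ has at most $s+1$ leaves. All terms in the step therefore have at most

$$S=(s+1)^{2v+1}$$

leaves, and $\log S$ is polynomial in $v$ and $\log s$.

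*Part II. Tables.* Choose matrices as in Lemma 18. Let $\mathcal E$ be the set of all prefixes of the expressions in the history and of the three current ones. It has polynomial size, and all its values have at most $S$ leaves.

For a term $T$ and a variable $y$, let $[T]_y$ be the sum of $\mathbf A_\pi$ over the positions $\pi$ of $y$ in $T$. Then

$$[T\tau]_y=\sum_{y'}[T]_{y'}\,[y'\tau]_y. \tag{4}$$

For a leaf $\lambda$ of $T$, let $[\lambda]_y$ be the same sum restricted to the leaves strictly left of $\lambda$. The leaves $\lambda$ of $T\tau$ correspond one-to-one to pairs $(\lambda',\lambda'')$, where $\lambda'$ is a leaf of $T$ and $\lambda''$ is a leaf of the term substituted for it. If $\lambda'$ has position $\pi'$, then

$$[\lambda]_y=\sum_{y'}[\lambda']_{y'}\,[y'\tau]_y+\mathbf A_{\pi'}[\lambda'']_y. \tag{5}$$

With the integer $1$ in place of $\mathbf A_1$ and $\mathbf A_2$, the same equations compute numbers of leaves.

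The *record* of a leaf $\lambda$ at position $\pi$ consists of its label, $|\pi|$, $\mathbf A_\pi$, and all $[\lambda]_y$, both as matrices and as numbers. By (5), it can be computed from the records of $\lambda'$ and $\lambda''$.

For each $e\in\mathcal E$ and each variable $y$ in its value, we tabulate $[e]_y$, as a matrix and as a number, and the record of the leftmost leaf labeled $y$. This is done bottom-up. The sums come from (4). The leftmost $y$ in $T\tau$ is the leftmost $y$ in $y'\tau$ below the leftmost $y'$ in $T$, where $y'$ is the first variable of $T$ whose image contains $y$. The tables are built in polynomial time and are rebuilt when $\mathcal E$ changes. They also yield the occurs check, the sizes, and the numbers of variables.

*Part III. Access to Leaves and Subterms.* Give each variable $y$ in the value of $e$ a positive integer weight $\omega(y)$. Let the leaves, from left to right, occupy consecutive intervals of integers whose lengths are the weights of their labels. The procedure $\mathrm{Find}(e,\omega,n)$ returns the record of the leaf whose interval contains $n$.

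It first checks whether this leaf is one of the tabulated leftmost leaves, and if so, returns the stored record. Otherwise we say that the call is *open*. An open call for an expression without substitutions is answered directly. An open call for $e=e'\tau_i$ proceeds as follows.

1. For each variable $y$ in the value of $e'$, let $\omega'(y)$ be the total weight of $y\tau_i$.
2. Call $\mathrm{Find}(e',\omega',n)$. Let $y$ be the label of the leaf found, and $n_0$ the total weight to its left.
3. Call $\mathrm{Find}(y\tau_i,\omega,n-n_0)$, and combine the two records.

We start with unit weights, so all weights stay at most $S$. The recursion has depth at most $M+1$.

To bound the number of calls, let $r$ be the number of open calls that have no open call below them. In each of these, the leaf found could be exchanged for the leftmost leaf with the same label, which is a different leaf. Since labels are preserved, these exchanges can be made independently. By the correspondence between leaves and pairs in Part II, they give $2^r$ distinct leaves of the value of $e$. Hence $r\le\log S$. There are therefore at most $(M+1)\log S$ open calls, and Find takes polynomial time.

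We can also compute an expression for the ancestor at a given depth of the leaf found. For $e=e'\tau_i$, perform items 1 and 2. If the depth is less than that of the leaf of $e'$, continue in $e'$ and append $\tau_i$ to the result. Otherwise continue in $y\tau_i$, with the depth and $n$ reduced accordingly. This takes at most $M+1$ rounds, and the indices in the result increase.

*Part IV. Finding a Disagreement.* Using Find and Lemma 18, we can test whether the first $n$ leaves of two terms have the same positions and labels. If this holds when $n$ is the smaller of the two numbers of leaves, the terms are equal, because the leaf positions of a term form a maximal prefix-free set.

Otherwise binary search yields the least $n$ for which the test fails. Since the preceding leaves agree, the two $n$-th leaves have positions $\pi1^i$ and $\pi1^j$ for a common $\pi$, say with $i\le j$. At $\pi1^i$ the first term has a variable. The second has a different subterm, for which Part III supplies an expression. This implements item 2 in the proof of Proposition 14. Expressions for $A$ and $B$ are obtained as the ancestors at depth one of the first and the last leaf of $A\to B$.

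The run in which all tests are answered correctly is determined by the input and contains polynomially many tests. A field with $S$ times a sufficiently large polynomial number of elements therefore keeps the probability of deviating from this run below $1/3$. Its elements have polynomial length. A clock enforces the time bound on the other runs.

Finally, $F$ can be an instance of the most general theorem only if the latter has size at most $|F|$. In that case we write it out, using the depths and labels of its leaves, and match it against $F$. ∎

**Proof of Corollary 16.** Suppose such a polynomial exists. Then the D-term is a certificate of polynomial length for $F$. By Theorem 15 it can be checked in randomized polynomial time, and by soundness only tautologies have certificates. The implicational tautologies are coNP-complete. Hence $\mathrm{coNP}\subseteq\mathrm{MA}\subseteq\mathrm{AM}$, and the polynomial hierarchy collapses by [2]. ∎
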